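# How Far Can a Warm Start Go? Sharp Tracking Bounds for Krylov-Subspace Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyper-gradient methods for bilevel optimization follow a linear system whose data move at every outer iteration. Most of them, including SubBiO of Yang, Gao and Yuan, carry over only the previous approximate solution, whereas LancBiO carries over a Lanczos process. We determine the limit of the first approach. Suppose the Hessian is constant with condition number $\kappa$, the right-hand side moves by at most $\delta$ per iteration, and the inner solver uses polynomials of degree $s\le\sqrt\kappa/2$. Over at least $\kappa$ iterations and in unrestricted dimension, the best worst-case residual of a warm start is $\Theta(\delta(\kappa/s^2)^{2/3})$ at its peak and $\Theta(\delta(\kappa/s^2)^{3/5})$ in root mean square. The lower bounds hold even for coefficients chosen with knowledge of the future. The upper bounds also tolerate slow Hessian drift. In particular, the peak residual attainable in the SubBiO subspace improves from order $\kappa\delta$ to $\kappa^{2/3}\delta$ when its parameter varies, and no further. For a constant Hessian, the minimal-residual variant of LancBiO achieves $O(\sqrt\kappa\,\delta)$ with about one Hessian-vector product per iteration. A warm start needs degree $\Theta(\kappa^{1/8})$ to match that peak.

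## 1 Introduction

Bilevel optimization minimizes $\varphi(x)=f(x,y^*(x))$, where $y^*(x)$ minimizes a strongly convex function $g(x,\cdot)$. Its gradient involves a linear system in the lower-level Hessian. We consider the outer loop of Yang et al. (2025),

$$x_{k+1}=x_k-\lambda\widetilde\nabla_k,\qquad y_{k+1}=y_k-\theta\nabla_yg(x_{k+1},y_k),\tag{1}$$

where $\widetilde\nabla_k=\nabla_xf(x_k,y_k)-\nabla^2_{xy}g(x_k,y_k)v_k$. The vector $v_k$ approximately solves $A_kv=b_k$, with $A_k=\nabla^2_{yy}g(x_k,y_k)$ and $b_k=\nabla_yf(x_k,y_k)$. Every $v_k$ is used to update $x$, so the residual

$$r_k=b_k-A_kv_k$$

matters at every iteration. There are two ways to reuse earlier work.

**Warm start:** The inner solver receives $v_{k-1}$ and otherwise begins afresh. AmIGO (Arbel & Mairal, 2022) and SOBA (Dagréou et al., 2022) work in this way. So does SubBiO (Yang et al., 2025), which optimizes $v_k$ over

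$$\operatorname{span}\{b_k,\,(I-\eta A_k)v_{k-1}\}.\tag{2}$$

**Continued subspace:** LancBiO (Yang et al., 2025) spreads one Lanczos process over $m$ outer iterations. It uses $1+1/m$ Hessian-vector products per iteration on average.

Yang et al. compare these methods experimentally by $\|r_k\|$. Their theory does not separate them. The $O(\epsilon^{-1})$ rate stated for LancBiO is also known for warm starts, and SubBiO is not analyzed. This leaves open whether better coefficients in (2), or a better warm-started solver, could replace the Lanczos process.

### 1.1 Contributions

We answer this question for the worst-case residual. The table gives the best guarantee in each class, in units of the drift $\delta$. It assumes a constant Hessian, $\kappa\ge4s^2$, at least $\kappa$ iterations, and unrestricted dimension.

| Solver | Peak | Root mean square |
|---|---|---|
| Subspace (2), fixed $\eta$ | $\Theta(\kappa)$ | $\Theta(\kappa)$ |
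| Subspace (2), varying $\eta$ | $\Theta(\kappa^{2/3})$ | $\Theta(\kappa^{3/5})$ |
| Any warm start of degree $s$ | $\Theta((\kappa/s^2)^{2/3})$ | $\Theta((\kappa/s^2)^{3/5})$ |
| LancBiO-MINRES | $O(\kappa^{1/2})$ | $O(\kappa^{1/2})$ |

First, we construct one instance that is hard for all warm starts of degree $s$ simultaneously. On it, the $p$-th power mean of the residuals is $\Omega(\delta(\kappa/s^2)^{(2p-1)/(3p-1)})$. The coefficients are unrestricted, so adaptive and randomized rules are covered.

Next, we match this bound for every $p>1$, without logarithmic factors. The method uses a periodic schedule in which every run of consecutive steps is controlled.

Finally, we compare with LancBiO. For sufficiently small outer steps, we embed the hard instance in a smooth bilevel problem, where the same separation appears in the hyper-gradient error.

### 1.2 Related Work

**Inner solvers in bilevel optimization:** Ji et al. (2022) and Zhou et al. (2026) analyze particular warm-started solvers. Ehrhardt et al. (2024) recycle Krylov subspaces between outer iterations. The oracle lower bounds of Ji (2025) and Chen et al. (2025) place no restriction on memory, so they do not distinguish the two approaches above.

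**Tracking:** The closest work is by Madden et al. (2021), on strongly convex functions with moving minimizers. They show that constant-step gradient descent has tracking error of order $\kappa$, and that all first-order methods have error $\Omega(\sqrt\kappa)$. They attain the latter order by restarting Nesterov's method on stale data. Proposition 3.7 adapts their restart argument. Our main theorems place warm starts strictly between these two orders. We know of no earlier matching bounds for this class.

**Long steps:** For a fixed linear system, Chebyshev step sizes give full acceleration with one stored iterate (Young, 1953). Our lower bound shows that this fails once the right-hand side moves. Our schedule builds on the recursive ordering of Lebedev & Finogenov (1971). Agarwal et al. (2021) bound its consecutive partial products by splitting them into a suffix and a prefix, and we use the same splitting.

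Two ideas in our lower bound have precedents in the study of anytime convergence. Kornowski & Shamir (2024) limit the size of a long step through the error it causes. Tsai et al. (2026) show that a convergent schedule has an $O(H^{-1/2})$ fraction of steps above $H$. Inequality (8) below is an analogue for complex zeros.

## 2 Warm-started Subspace Algorithms

Write $\mathcal K_n(A,b)=\operatorname{span}\{b,Ab,\dots,A^{n-1}b\}$. We scale the Hessians so that their eigenvalues lie in $[1/\kappa,1]$.

**Definition 2.1.** A sequence $(v_k)$ is a *warm start of degree $s$* if, for every $k\ge1$,

$$v_k\in\mathcal K_{s+1}(A_k,v_{k-1})+\mathcal K_s(A_k,b_k).$$

For a horizon $K$ and $1\le p<\infty$, put

$$E_p=\Big(\frac1K\sum_{k=1}^K\|r_k\|^p\Big)^{1/p},\qquad\alpha_p=\frac{2p-1}{3p-1},\qquad\kappa_s=\frac{\kappa}{s^2}.$$

Also put $E_\infty=\max_{k\le K}\|r_k\|$ and $\alpha_\infty=2/3$. Our question is the following.

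> *How small can a warm start keep $E_p$ when its coefficients are chosen in the best possible way?*

### 2.1 Why long steps: a trade-off

We first explain the exponent informally, for $s=1$. If the average step size is $N$, the iterate lags by about $\delta\kappa/N$ along the lowest eigenvector. A stable schedule with this average needs steps of size about $N^2$, roughly once every $N$ iterations. Each such step magnifies the latest change of $b_k$ by $N^2$. These spikes contribute $\delta N^{2-1/p}$ to $E_p$, and the two costs balance at $\delta\kappa^{\alpha_p}$.

### 2.2 Why damping blocks: the ChebBiO algorithm

To attain this balance, older errors must be damped before they meet a long step. On $[0,1]$, define

$$\psi_0(t)=t,\qquad\psi_{l+1}=4\psi_l(1-\psi_l),\qquad F_l=\prod_{i<l}(1-\psi_i).$$

These polynomials take values in $[0,1]$, and $\deg F_l=2^l-1$. By induction, $\psi_l=4^ltF_l$. Hence $F_{l+1}=F_l(1-4^ltF_l)\le F_l/(1+4^ltF_l)$, and we obtain

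$$\psi_l\le4^lt,\qquad tF_l\le4^{-l},\qquad F_{l+1}\le\frac1{1+4^lt}.\tag{3}$$

For $h\ge1$, let $h_\pm=2h\pm2\sqrt{h^2-h}$. Then $h_++h_-=h_+h_-=4h$ and $1<h_-\le2\le h_+$. It follows that

$$1-h\psi_{l+1}=(1-h_+\psi_l)(1-h_-\psi_l).\tag{4}$$

Iterating (4) gives the classical ordering of Chebyshev steps. However, $\psi_l(1)=0$ for $l\ge1$, so these products leave the top eigenvalue undamped. We therefore insert a smaller block at every split.

A *word* is a finite list of step sizes, and juxtaposition denotes concatenation. For $\gamma\in(1/2,1)$, define the *blocks* of level $l$ by

$$B_0(h)=(h),\qquad B_{l+1}(h)=B_l(h_+)\;B_{\lfloor\gamma l\rfloor}(1)\;B_l(h_-).\tag{5}$$

**Algorithm 1 (ChebBiO).** The inputs are $\kappa$, $s$, $p\in(1,\infty]$ and $v_0$.

1. Set $\gamma=\frac34+\frac1{4p}$. Let $N=2^n$ be the largest power of two not exceeding $\kappa_s^{1-\alpha_p}$.
2. Let $(\eta_k)$ repeat the word $W=B_n(1)B_{n-1}(1)\cdots B_0(1)$ periodically.
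3. Set $\Psi=1-F_{\lfloor\log_2(s+1)\rfloor}$, and let $V$ be the polynomial $\Psi(t)/t$.
4. At outer iteration $k$, set $v_k=v_{k-1}+\eta_kV(A_k)(b_k-A_kv_{k-1})$.

This is a warm start of degree $s$ that uses at most $s$ products per iteration. For $s=1$ we have $V=1$, so $v_k$ lies in (2) with $\eta=\eta_k$.

### 2.3 Relation to existing algorithms

With exact derivatives, SOBA and SubBiO have degree one. AmIGO with $s$ gradient or conjugate gradient steps has degree $s$, as does a Neumann series with $s$ terms. Any rule that forms $v_k$ from $v_{k-1}$ and $b_k$ by linear combinations and $s$ products has degree at most $s+1$. Products used only to select coefficients are free under Definition 2.1.

LancBiO keeps more vectors. We use its minimal-residual variant, LancBiO-MINRES (Yang et al., 2025, Appendix D), which for a constant Hessian $A$ works as follows. An epoch of $m$ iterations starts from the latest iterate $\bar v$. Put $\hat r_k=b_k-A\bar v$, and let $\hat r$ be its value at the first iteration of the epoch. At the $j$-th iteration of the epoch,

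$$v_k=\bar v+\frac{\|\hat r_k\|}{\|\hat r\|}u_j,\qquad u_j=\operatorname*{argmin}_{u\in\mathcal K_j(A,\hat r)}\|\hat r-Au\|.\tag{6}$$

If the Lanczos process terminates, we keep its subspace until the next restart. If $\hat r=0$, the correction is zero.

## 3 Theoretical Analysis

We state the assumptions, two polynomial estimates and the main results. The proofs are in the appendices.

**Assumption 3.1.** The integers $s,K\ge1$ satisfy $K\ge\kappa\ge4s^2$. Each $A_k$ is symmetric with eigenvalues in $[1/\kappa,1]$.

**Assumption 3.2.** The initial vector is $v_0=A_0^{-1}b_0$. The drift $d_k=b_k-A_kA_{k-1}^{-1}b_{k-1}$ satisfies $\|d_k\|\le\delta$.

Thus $d_k$ is the residual of the previous exact solution. For a constant Hessian, it equals $b_k-b_{k-1}$.

### 3.1 Properties of Residual Polynomials

Let $\Lambda_n$ be the diagonal matrix with entries

$$\tau_i=\frac1\kappa+\Big(1-\frac1\kappa\Big)\sin^2\frac{i\pi}{2n},\qquad i=0,\dots,n.$$

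The first lemma provides a single vector that detects every polynomial that is large near the origin.

**Lemma 3.3.** Let $\kappa\ge4$ and $n\ge1$.

(a) If $\rho\ge1/\kappa$ and $\deg P\le n$, then $|P(z)|\le e^{4n\sqrt\rho}\|P(\Lambda_n)\|$ for all complex $|z|\le\rho$.

(b) If $n^2\le\kappa$, there is a unit vector $\xi_n$ such that $|P(z)|\le e^4\|P(\Lambda_n)\xi_n\|$ whenever $\deg P\le n$ and $|z|\le1/n^2$.

For a word $w$, let $|w|$ be its length and $S(w)$ the sum of its entries. Let $P_w(t)=\prod_{\eta\in w}(1-\eta t)$. A *window* is a nonempty run of consecutive entries.

**Lemma 3.4.** The period $W$ of Algorithm 1 has length $T$ with $N\le T\le CN$, and $S(W)\le3N^2$. On $[0,1]$ we have $0\le P_W\le(1+N^2t)^{-1}$. Every window $w$ of the periodic schedule with $|w|\le T$ satisfies

$$|P_w(t)|\le\max\big\{1,\ S(w)\min\{3t,\ C|w|^{-2\gamma}\}\big\},\qquad0\le t\le1.$$

The constant $C$ depends only on $\gamma$.

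Markov's inequality gives $\max_{[0,1]}|P_w|\ge S(w)/(2|w|^2)$ for any word. The exponent $2\gamma$ therefore approaches the best possible value as $\gamma\to1$.

### 3.2 Tracking Analysis

**Theorem 3.5 (lower bound).** There is an absolute constant $c>0$ with the following property. Let $K\ge\kappa\ge4s^2$ and $\delta>0$. There is an instance satisfying Assumptions 3.1 and 3.2, with a constant Hessian and dimension $O(sK^2)$, on which:

(i) every warm start of degree $s$ has $E_p\ge c\,\delta\,\kappa_s^{\alpha_p}$ for all $1\le p\le\infty$;

(ii) if $s=1$, every sequence that stays in the subspaces (2) with a fixed $\eta\in\mathbb R$ has $E_1\ge c\,\delta\kappa$.

Part (ii) applies to SubBiO. It is tight for that class, because $v_k=(I-A)v_{k-1}+b_k$ gives $\|r_k\|\le(1-1/\kappa)(\|r_{k-1}\|+\delta)$, and hence $E_\infty\le\kappa\delta$.

**Theorem 3.6 (upper bound).** For each $1<p\le\infty$ there are constants $c_p,C_p>0$ with the following property. Suppose Assumptions 3.1 and 3.2 hold, and $\|A_k-A_{k-1}\|\le c_p\kappa^{-5}$ for all $k$. Then Algorithm 1 satisfies

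$$E_p\le C_p\,\delta\,\kappa_s^{\alpha_p}.$$

For $p=1$, the inequality $E_1\le E_p$ matches the lower bound only up to an arbitrarily small power of $\kappa_s$.

**Proposition 3.7.** Suppose Assumptions 3.1 and 3.2 hold with a constant Hessian. Then LancBiO-MINRES with $m=\lceil\sqrt\kappa\rceil$ satisfies $E_\infty\le5m\delta$.

Solving $\kappa_s^{\alpha_p}\asymp\sqrt\kappa$ for $s$ gives the cost of discarding the subspace.

**Corollary 3.8.** Fix $p>1$. Consider constant Hessians, $K\ge\kappa$, and unrestricted dimension. As $\kappa\to\infty$, a warm start can guarantee $E_p=O(\delta\sqrt\kappa)$ if and only if its degree is $\Omega(\kappa^{(p-1)/(8p-4)})$. The threshold is $\kappa^{1/8}$ for the peak residual and $\kappa^{1/12}$ for the root mean square.

**Remark 3.9.** More memory cannot improve the order in Proposition 3.7. Take $n=\lfloor\sqrt\kappa\rfloor$, $A=\Lambda_n$ and $b_k=k\delta\xi_n$. Any method using linear combinations and at most two products per iteration has $r_k=P(A)\xi_n$, where $P(0)=k\delta$ and $\deg P\le2k+1$. Lemma 3.3(b) gives $\|r_k\|\ge e^{-4}k\delta$ at $k=\lfloor(n-1)/2\rfloor$.

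**Remark 3.10.** Proposition 3.7 fails for the Galerkin correction in the main version of LancBiO. Take $A=\operatorname{diag}(1/\kappa,1)$ and $b_0=0$. Let $b_k=\delta(k-1,1)$ for $1\le k\le m$, and $b_{m+1}=\delta(m-1,2)$. The second epoch starts with residual $\delta(m-1,1)$. Its first step has size $\frac{(m-1)^2+1}{(m-1)^2/\kappa+1}\ge\kappa/8$, so $\|r_{m+1}\|\ge(\kappa/8-1)\delta$.

**Remark 3.11.** For constant $A$, multiplying every $b_k$ and $v_k$ by $A^{\pm1}$ preserves Definition 2.1. Both theorems therefore also hold for the error $\|v_k-A^{-1}b_k\|$ when the solution moves by at most $\delta$ per iteration. This is the measure used by Madden et al. (2021).

## 4 A Synthetic Bilevel Problem

In a bilevel run, the data $b_k$ depend on earlier choices of $v$. The separation survives this feedback.

**Theorem 4.1.** Let $K\ge\kappa\ge4s^2$, $0<\lambda\le K^{-15}$ and $0<\theta\le1$. There are a smooth $f$, a quadratic $g$, and initial vectors $x_1$, $y_1=y^*(x_1)$ and $v_0$, such that the following hold for the loop (1).

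(i) The eigenvalues of $\nabla^2_{yy}g$ lie in $[1/\kappa,1]$. The quantities $\|\nabla^2g\|$, $\|\nabla f\|$, $\|\nabla^2f\|$ and $|\varphi|$ are bounded by an absolute constant.

(ii) For every warm start of degree $s$ and every $1\le p\le\infty$, the $p$-th power mean of $\|\widetilde\nabla_k-\nabla\varphi(x_k)\|$ over $k\le K$ is at least $c\lambda\kappa_s^{\alpha_p}$. If $s=1$, it is at least $c\lambda\kappa$ for SubBiO.

(iii) For LancBiO-MINRES with $m=\lceil\sqrt\kappa\rceil$, each of these errors is at most $10m\lambda$.

These results concern the accuracy of the estimates along a run. They are not lower bounds on the number of outer iterations needed to reach a stationary point.

# Appendix

## A Proofs of the Lemmas in Section 3.1

### A.1 Proof of Lemma 3.3

Let $\ell_i$ be the Lagrange polynomials of the nodes $\tau_i$. The nodes are positive, so for $|z|\le\rho$,

$$|\ell_i(z)|\le|\ell_i(-\rho)|=(-1)^i\ell_i(-\rho).$$

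The polynomial $\sum_i(-1)^i\ell_i$ is the Chebyshev polynomial of degree $n$ transplanted to $[1/\kappa,1]$. Put $a=(\rho+1/\kappa)/(1-1/\kappa)\le4\rho$. Then

$$L:=\sum_i|\ell_i(-\rho)|=\cosh\big(2n\operatorname{arsinh}\sqrt a\big)\le e^{4n\sqrt\rho}.$$

Interpolation gives (a).

For (b), take $\rho=1/n^2$, and let $\xi_n$ have entries $\xi_{n,i}=(|\ell_i(-\rho)|/L)^{1/2}$. By the Cauchy–Schwarz inequality,

$$|P(z)|\le L\sum_i\xi_{n,i}^2|P(\tau_i)|\le e^4\|P(\Lambda_n)\xi_n\|.\qquad\blacksquare$$

### A.2 Proof of Lemma 3.4

Throughout, $t\in[0,1]$ and constants depend only on $\gamma$.

**Step 1: whole blocks.** The length $n_l$ of $B_l(h)$ satisfies $n_{l+1}=2n_l+n_{\lfloor\gamma l\rfloor}$. Hence $2n_l\le n_{l+1}\le3n_l$. The ratio $n_l/2^l$ is increasing, and at level $l$ it grows by a factor of at most $1+2^{-(1-\gamma)l}$. Thus $2^l\le n_l\le C2^l$.

Induction on (5) gives $S(B_l(h))\le(h+1)4^l$. Also $h_+-\frac23\ge4(h-\frac23)$, so the first entry of $B_l(h)$ is at least $h4^l/3$.

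By (4), $P_{B_l(h)}=(1-h\psi_l)R_l$, where

$$R_0=1,\qquad R_{l+1}=R_l^2R_{\lfloor\gamma l\rfloor}(1-\psi_{\lfloor\gamma l\rfloor}).$$

In particular, $0\le R_l\le1$. The sequence $\lfloor\gamma j\rfloor$ skips no integer, so $R_l\le F_{\lfloor\gamma(l-1)\rfloor+1}$ for $l\ge1$. By (3), $tR_l\le4^{1-\gamma l}$ for all $l\ge0$.

The claims about $W$ follow, since $0\le P_W\le F_{n+1}$.

**Step 2: suffixes.** Call $B_l(h)$ *tame* if $h\le2$. The polynomial of a tame block is at most $R_l$ in absolute value.

Every nonempty proper suffix $u$ of a block is a concatenation of tame blocks, one of which has length at least $|u|/3$. We argue by induction on (5), whose last two blocks are tame. A suffix shorter than $B_l(h_-)$ is covered by the induction hypothesis. Any other proper suffix contains $B_l(h_-)$, whose length is at least $n_{l+1}/3$. Its remaining part splits into tame blocks by induction.

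Call a word $u$ *damping* if it is a concatenation of tame blocks, one of which has length at least $|u|/5$. By Step 1, such a word satisfies

$$|P_u|\le1,\qquad t|P_u|\le C|u|^{-2\gamma}.$$

**Step 3: prefixes.** We claim that every nonempty prefix $u'$ of $B_l(h)$ satisfies

$$|P_{u'}|\le\max\big\{1,\ h4^l\min\{t,\ C|u'|^{-2\gamma}\}\big\}.$$

This is clear for $l=0$. Consider a prefix of $B_{l+1}(h)$. If it lies within $B_l(h_+)$, the claim follows by induction with the same constant, because $h_+\le4h$.

Otherwise $u'=B_l(h_+)u''$. The middle block in (5) is tame, so induction gives $|P_{u''}|\le\max\{1,h_-4^lt\}$. We also have $|P_{B_l(h_+)}|\le\max\{1,h_+\psi_l\}R_l$. There are two cases.

- If $h_-4^lt\le1$, then $|P_{u'}|\le\max\{1,\ h4^{l+1}\min\{t,4^{-l}\}\}$.
- If $h_-4^lt>1$, then $|P_{u'}|\le h_+h_-4^ltR_l\le h4^{l+1}\min\{t,4^{1-\gamma l}\}$.

Since $|u'|\le n_{l+1}\le C2^l$, the claim follows with a constant independent of $l$.

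**Step 4: windows.** We show that every window $w$ of a block is either a prefix of some block, or has the form $uu'$ with $u$ damping and $u'$ a nonempty prefix of some block.

If $w$ lies within one of the three blocks in (5), use induction. If it starts at the first entry, it is a prefix. Otherwise, cut it at the last of the two boundaries that it crosses. The left part is a proper suffix of the first block, a suffix of the middle block, or such a proper suffix followed by the middle block. In each case it is damping by Step 2.

The same decomposition holds for a window of the periodic schedule with $|w|\le T$. If it crosses a boundary between the blocks $B_l(1)$, cut it at the last one. The left part consists of a proper suffix of length $a\ge0$, followed by whole tame blocks of distinct levels and total length $b\ge0$. It contains a tame block of length at least $\max\{a/3,b/2\}\ge(a+b)/5$, so it is damping.

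Let $u'$ be a prefix of $B_l(h)$. Step 1 gives $h4^l\le3S(w)$. Steps 2 and 3 then yield

$$|P_w|\le\max\big\{1,\ 3S(w)\min\{t,\ C|u'|^{-2\gamma},\ C|u|^{-2\gamma}\}\big\},$$

where the last term is omitted if there is no left part. One of $u$ and $u'$ has length at least $|w|/2$, which proves the lemma. $\blacksquare$

## B Proof of Theorem 3.5

### B.1 Proof sketch

The right-hand side has four parts. A large constant *anchor* forces the solver nearly to preserve exact solutions. Small *memory* blocks bound the product of all its residual polynomials. A fresh *pulse* at each iteration bounds the individual polynomials. These bounds limit the zeros near the origin, and so limit progress on a steadily moving *slow* coordinate.

### B.2 An auxiliary lemma

We use two classical facts for functions holomorphic on $|z|\le R$ (Titchmarsh, 1939).

- *Jensen's inequality.* If $f(0)=1$ and $|f|\le M$, the zeros $z_i$ of $f$ in the disc satisfy $\prod_iR/|z_i|\le M$.
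- *The Borel–Carathéodory inequality.* If $G(0)=0$ and $\operatorname{Re}G\le B$, then $|G(z)|\le2B|z|/(R-|z|)$ for $|z|<R$.

The next lemma follows a standard argument of Landau. Zeros are counted with multiplicity.

**Lemma B.1.** Let $f$ be a polynomial with $f(0)=1$ and $|f|\le M$ on the unit disc. Let $Z=\sum1/|z_i|$, summed over its zeros with $|z_i|\le1/3$. Then $Z\le M$, and

$$|f(z)-1|\le e^{|z|(Z+12\log M)}-1\qquad\text{for }|z|\le1/6.$$

*Proof.* A sum of numbers that are all at least $3$ does not exceed their product. So Jensen's inequality gives $Z\le M$.

Write $f=\tilde f\prod_i(1-z/z_i)$. Each linear factor has modulus at least $1$ on the unit circle, so $|\tilde f|\le M$ on the disc. On $|z|\le1/3$ we have $\tilde f=e^G$ with $G(0)=0$. Hence $|G(z)|\le12|z|\log M$ for $|z|\le1/6$. Now apply $|\prod(1+a_i)-1|\le\prod(1+|a_i|)-1$. $\blacksquare$

### B.3 The proof

**Step 1: the instance.** By scaling, take $\delta=2$. The matrix $A$ is diagonal, with the following blocks. Here $\mathbf 1$ is the all-ones vector, and $0\le k\le K$.

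| Block | Matrix | Component of $b_k$ |
|---|---|---|
| slow | $1/\kappa$ | $k$ |
| anchor | $\Lambda_{sK}$ | $K^{14}\mathbf 1$ |
| memory $j=1,\dots,K$ | $\Lambda_{sK}$ | $K^{-2}\mathbf 1$ if $k\ge j$, otherwise $0$ |
| pulse $j=1,\dots,K$ | $\Lambda_s$ | $\xi_s$ if $k=j$, otherwise $0$ |

Since $sK+1\le K^2$, we have $\|b_k-b_{k-1}\|\le2$.

Any warm start can be written as $v_k=U_k(A)v_{k-1}+V_k(A)b_k$, with $\deg U_k\le s$ and $\deg V_k<s$. Put $\pi_k=1-tV_k$ and $D_k=\pi_k-U_k$. Then $\pi_k(0)=1$, $r_0=0$, and

$$r_k=\pi_k(A)(r_{k-1}+b_k-b_{k-1})+D_k(A)(b_{k-1}-r_{k-1}).\tag{7}$$

On the $k$-th memory and pulse blocks, all earlier right-hand sides and iterates vanish. So the components of $r_k$ there are exactly $K^{-2}\pi_k(\Lambda_{sK})\mathbf 1$ and $\pi_k(\Lambda_s)\xi_s$.

Define $f_k(z)=\pi_k(z/s^2)$ and $M_k=e^4\|r_k\|$. By Lemma 3.3(b), $|f_k|\le M_k$ on the unit disc. In particular $M_k\ge1$, and so $E_1\ge e^{-4}$.

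Both claims are now immediate if $\kappa_s<6$ or $E_1>K$. We may therefore assume that $\kappa_s\ge6$ and that $\|r_k\|\le K^2$ for all $k$.

**Step 2: the anchor and the memory.** Let $\tau$ be a diagonal entry of $\Lambda_{sK}$. The $k$-th memory block gives $|\pi_k(\tau)|\le K^4$. Applying (7) on the anchor gives

$$|D_k(\tau)|\le\frac{K^2+K^6}{K^{14}-K^2}\le4K^{-8}.$$

Note that $1/\kappa$ is one such entry. Hence, on the slow coordinate and on each memory coordinate, the last term of (7) is at most $8K^{-6}$ in absolute value.

Put $\Pi_j=\pi_j\cdots\pi_K$, $\Pi_{K+1}=1$, and $X=\max_j|\Pi_j(\tau)|$. In memory block $j$, the coordinate of $r_K$ at $\tau$ is

$$K^{-2}\Pi_j(\tau)+\sum_{i=j+1}^K\Pi_{i+1}(\tau)\varepsilon_i,\qquad|\varepsilon_i|\le8K^{-6}.$$

It follows that $X\le K^4+8K^{-3}X$. Since $K\ge4$, we conclude that $\|\Pi_1(\Lambda_{sK})\|\le2K^4$.

**Step 3: counting zeros.** Let $\nu(\rho)$ count the zeros of $f_1\cdots f_K$ in $|z|\le\rho$. Apply Jensen's inequality with radius $e\rho$, and Lemma 3.3(a) with $n=sK$. For $\rho\ge1/\kappa_s$, this gives

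$$\nu(\rho)\le\log(2K^4)+4K\sqrt{e\rho}\le CK\sqrt\rho.\tag{8}$$

The last step uses $K\sqrt\rho\ge\sqrt K$.

Let $\bar E=e^4E_p\ge1$, and define $N\ge1$ by $N^{2-1/p}=\bar E$. If $N^2>\kappa_s$, then $\bar E>\kappa_s^{1-1/(2p)}\ge\kappa_s^{\alpha_p}$, and (i) holds. So assume $N^2\le\kappa_s$.

Let $Z_k$ be the sum in Lemma B.1 for $f_k$. We split $\sum_kZ_k$ according to the size of the zeros. By (8) and a dyadic decomposition, the zeros with $|z|\ge N^{-2}$ contribute at most

$$\sum_{j\ge0}2^{-j}N^2\,\nu(2^{j+1}N^{-2})\le CKN.$$

A zero with $|z|<N^{-2}$ forces $M_k\ge Z_k>N^2$. For $p=\infty$ this is impossible. For finite $p$, these zeros contribute at most

$$\sum_{k:\,M_k>N^2}M_k\le N^{-2(p-1)}K\bar E^p=KN.$$

Finally, concavity gives $\sum_k\log M_k\le K\log\bar E\le2KN$.

Set $\omega_k=Z_k+12\log M_k$. Lemma B.1 at $z=1/\kappa_s$ yields

$$|\pi_k(1/\kappa)-1|\le e^{\omega_k/\kappa_s}-1,\qquad\omega_k\ge0,\qquad\sum_k\omega_k\le K\bar\omega,\tag{9}$$

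with $\bar\omega=CN$.

**Step 4: the slow coordinate.** We show that (9), for any $\bar\omega\ge1$, implies

$$E_1\ge c\,\kappa_s/\bar\omega.\tag{10}$$

Let $n=\lfloor\kappa_s/(40\bar\omega)\rfloor$. If $n<4$, then (10) follows from $E_1\ge e^{-4}$.

Otherwise, take $\lfloor K/n\rfloor\ge K/(2n)$ disjoint intervals of $n$ iterations each. At most $K/(4n)$ of them have $\sum\omega_k>4\bar\omega n$. So at least $K/(4n)$ of them have $\sum\omega_k\le\kappa_s/10$.

Fix one such interval, $k_0+1,\dots,k_0+n$. Let $a_i$ be the product of its first $i$ factors $\pi_k(1/\kappa)$. By (9), $|a_i-1|\le e^{1/10}-1<1/9$. Write the slow coordinate of $r_{k_0+i}$ as $a_i\mu_i$. By (7),

$$\mu_i-\mu_{i-1}\ge\frac1{a_{i-1}}-\frac{8K^{-6}}{a_i}\ge\frac12.$$

Hence at most $n/4+1\le n/2$ of $\mu_1,\dots,\mu_n$ lie in $[-n/16,n/16]$. At the other indices, the residual has norm at least $n/18$. Summing over the intervals gives $E_1\ge n/144$, which proves (10).

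With $\bar\omega=CN$, we obtain $\bar E^{1/\alpha_p}=\bar EN\ge c\kappa_s$. This proves (i).

**Step 5: a fixed parameter.** In case (ii), we can take $U_k=c_k(1-\eta t)$ and $\pi_k=1-\beta_kt$. The linear polynomial $D_k$ is at most $\varepsilon=4K^{-8}$ in absolute value at $1/\kappa$ and at $1$. Hence

$$|1-c_k|\le2\varepsilon,\qquad|\beta_k-c_k\eta|\le3\varepsilon.$$

Since $|\Pi_1(1)|\le2K^4\le5^K$, some $k$ has $|\beta_k|\le6$. The two displayed inequalities then give $|\beta_k|\le7$ for every $k$. So (9) holds with $\omega_k=\bar\omega=7$, and (10) proves (ii). $\blacksquare$

## C Proof of Theorem 3.6

Constants here depend only on $p$. Note that $N^2\le\kappa_s$.

**Step 1: summing over windows.** Let $l=\lfloor\log_2(s+1)\rfloor$, so that $4^{l-1}\ge s^2/16$. By (3), $\Psi$ maps $[1/\kappa,1]$ into $J=[1/(17\kappa_s),1]$.

Extend $(\eta_k)$ periodically to all integers. Let $g_{k,i}$ be the maximum of $|P_w|$ on $J$, where $w$ is the window of length $i$ ending at $k$. Put $g_{k,0}=1$.

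For $1\le i\le T$, Lemma 3.4 gives

$$|P_w(t)|\le9(1+N^2t),\qquad g_{k,i}\le1+Ci^{-2\gamma}\sum_{j=0}^{i-1}\eta_{k-j}.$$

Adding $q\ge1$ full periods multiplies the polynomial by $P_W^q$. Therefore

$$g_{k,qT+i}\le9\Big(1+\frac{N^2}{17\kappa_s}\Big)^{1-q}.$$

Summing these estimates, and using $2\gamma>1$, we obtain

$$G_k:=\sum_{i\ge1}g_{k,i}\le\frac{C\kappa_s}N+C\sum_{j=0}^{T-1}(j+1)^{1-2\gamma}\eta_{k-j}.\tag{11}$$

The same estimates give the cruder bounds

$$G_k\le C\kappa,\qquad\sum_{i\ge0}(i+1)g_{k,i}\le C\Big(N^4+\frac{\kappa_s^2}{N^2}\Big)\le C\kappa^2.\tag{12}$$

**Step 2: averaging.** The sum in (11) is a cyclic convolution. Its kernel has bounded $\ell^p$ norm: this is clear for $p=\infty$, and otherwise $(2\gamma-1)p=(p+1)/2>1$. By Minkowski's inequality, the $\ell^p$ norm of the convolution over one period is at most $CS(W)\le CN^2$.

The horizon is covered by $\lceil K/T\rceil\le2K/N$ periods. Hence the $p$-th power mean of $G_1,\dots,G_K$ is at most

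$$C\big(\kappa_s/N+N^{2-1/p}\big)\le C\kappa_s^{\alpha_p}.$$

It remains to prove that $\|r_k\|\le\delta(G_k+1)$.

**Step 3: freezing the Hessian.** Put $\pi_j=1-\eta_j\Psi$ and $\varepsilon=\max_j\|A_j-A_{j-1}\|$. Algorithm 1 gives

$$r_j=\pi_j(A_j)\big(r_{j-1}+d_j+(A_j-A_{j-1})A_{j-1}^{-1}r_{j-1}\big).$$

On symmetric matrices with $0\preceq X\preceq I$, the map $X\mapsto I-(2X-I)^2$ is $4$-Lipschitz in operator norm. So $\psi_i$ is $4^i$-Lipschitz there, and $\Psi$ has Lipschitz constant at most $\sum_{i<l}4^i\le\kappa$. Also, $\eta_j$ and $\|\pi_j(A_j)\|$ are at most $3N^2\le3\kappa$.

Fix $k$. For $j\le k$, we can therefore write

$$r_j=\pi_j(A_k)(r_{j-1}+d_j)+e_j,\qquad\|e_j\|\le C\kappa^2(k-j+1)\varepsilon\,(\delta+\|r_{j-1}\|).$$

Unroll this recurrence from $r_0=0$ and use (12). The result is

$$\|r_k\|\le\delta G_k+C\kappa^4\varepsilon\Big(\delta+\max_{j<k}\|r_j\|\Big).$$

Suppose that $\|r_j\|\le\delta(G_j+1)\le C\kappa\delta$ for all $j<k$. If $\varepsilon\le c_p\kappa^{-5}$ with $c_p$ small enough, the second term is at most $\delta$. Induction completes the proof. $\blacksquare$

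## D Proof of Proposition 3.7

Within an epoch, put $\rho_j=\hat r-Au_j$. The vector $Au_j$ is an orthogonal projection of $\hat r$. So both $\|Au_j\|$ and $\|\rho_j\|$ are at most $\|\hat r\|$.

By (6),

$$r_k=\rho_j+(\hat r_k-\hat r)-\Big(\frac{\|\hat r_k\|}{\|\hat r\|}-1\Big)Au_j.$$

Since $\|\hat r_k-\hat r\|\le(j-1)\delta$, we get $\|r_k\|\le\|\rho_j\|+2(j-1)\delta$. This bound also holds when $\hat r=0$.

The Chebyshev bound for minimal residuals (Greenbaum, 1997) gives

$$\|\rho_m\|\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^m\|\hat r\|\le2e^{-2}\|\hat r\|\le\frac{\|\hat r\|}3.$$

The next epoch thus starts with a residual of norm at most $\|\hat r\|/3+2m\delta$. The first epoch starts with norm at most $\delta$. By induction, $\|\hat r\|\le3m\delta$ in every epoch, and so $\|r_k\|\le5m\delta$. $\blacksquare$

## E Proof of Theorem 4.1

**Step 1: the problem.** Take the instance of Appendix B and multiply every $b_k$ by $\lambda$, so that $\delta=2\lambda$. Let $\mathbf e$ be the unit vector of the slow coordinate. Then

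$$\|b_0\|\le\lambda K^{15}\le1,\qquad\|b_k-b_0-k\lambda\mathbf e\|\le2\lambda.$$

Fix a smooth function $\zeta$ that is supported in $(-1/2,1/2)$ and equals $1$ on $[-1/4,1/4]$. In any dimension, put $\chi(u)=\zeta(\|u\|^2)u$. This map is the identity for $\|u\|\le1/2$. It and its first two derivatives have bounds independent of the dimension.

Write $x=(\sigma,z)$, where $\sigma\in\mathbb R$ and $z$ has the dimension of $y$. Define

$$\bar b(\sigma)=b_0+\chi(\sigma)\mathbf e,\qquad\tilde b(\sigma)=\sum_{k=1}^K\zeta(\sigma/\lambda-k)\big(b_k-\bar b(\sigma)\big),$$

$$f=-\chi(\sigma)+\big\langle\bar b(\sigma),\chi(y-z)\big\rangle+\lambda\Big\langle\tilde b(\sigma),\chi\Big(\frac{y-z}\lambda\Big)\Big\rangle,\qquad g=\tfrac12(y-z)^\top A(y-z).$$

The summands of $\tilde b$ have disjoint supports. Hence $\tilde b$, $\tilde b'$ and $\tilde b''$ are $O(\lambda)$, $O(1)$ and $O(1/\lambda)$, respectively. It follows that $\nabla f$ and $\nabla^2f$ are bounded by an absolute constant. Moreover, $y^*(x)=z$ and $\varphi(x)=-\chi(\sigma)$. This proves (i).

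**Step 2: the trajectory.** Start from $x_1=(\lambda,0)$, $y_1=0$ and $v_0=A^{-1}b_0$.

Suppose that $\sigma_k=k\lambda$ and $\|y_k-z_k\|<\lambda/2$. Near $(x_k,y_k)$ we then have $f=-\sigma+\langle b_k,y-z\rangle$. So the solver receives exactly $b_k$, and

$$\widetilde\nabla_k-\nabla\varphi(x_k)=(0,-r_k).$$

The loop (1) gives

$$\sigma_{k+1}=(k+1)\lambda,\qquad y_{k+1}-z_{k+1}=(I-\theta A)(y_k-z_k-\lambda r_k).$$

Since $\|I-\theta A\|\le1$, these identities hold by induction at every $k\le K$ with $\sum_{j<k}\|r_j\|<1/2$.

**Step 3: the bounds.** Consider a warm start. If the cumulative residual reaches $1/2$ within the horizon, the mean hyper-gradient error is at least $1/(2K)\ge\kappa\lambda$. Otherwise, the whole run follows the hard instance, and Theorem 3.5 applies. This proves (ii).

For LancBiO-MINRES, the bound of Proposition 3.7 holds for as long as the run follows the instance. The cumulative residual is then at most $10mK\lambda<1/2$, so the run follows the instance throughout. This proves (iii). $\blacksquare$
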